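# Diffusion samplers amplify the majority of two modes and the minority of many

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler with a coarse noise schedule can give the modes of a distribution the wrong frequencies, even when its scores are exact. We determine the direction of this bias for the DDPM and DDIM samplers. For two Gaussian modes, every schedule with any number of steps strictly overweights the majority mode. For many nearly orthogonal modes with long-tailed weights, such as Zipf's law, the direction reverses. We derive an asymptotically exact formula for the generated weights, uniformly over schedules, and it shows that discretization can only move mass from frequent modes to rare ones. The formula also characterizes every distortion that a schedule can produce. With too few steps, however they are placed, almost all generated samples come from a tail of vanishing true probability.

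## 1 Introduction

Generated samples are often used to estimate how common something is, so the relative weights of modes matter as much as their shapes. Dennehy, Muthukumar, Willett and Chandramoorthy [1] bound the error in a mixture weight by the diffusion score matching loss. They also find experimentally that compressing part of the noise schedule biases the weights while leaving the individual modes intact. This happens with exact scores, where the loss is zero, so a bound in terms of the loss cannot explain it. Related effects have been reported as bias amplification and collapse [2, 3].

This leaves open which modes gain, how much they gain, and whether a better schedule can cancel the effect. Convergence bounds [4, 5] give no direction, and they are vacuous for the coarse schedules where the bias is large.

**We show that the bias has a fixed sign for two modes, and that this forces the opposite sign for a long tail of modes.** Sort the weights as $\gamma_1\ge\dots\ge\gamma_K$ and write them in stick-breaking form,
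$$
\gamma_i=v_i\prod_{j<i}(1-v_j),\qquad v_i=\gamma_i/S_i,\qquad S_i=\sum_{j\ge i}\gamma_j .
$$
Let $A(v)$ be the frequency with which a given sampler and schedule generate a mode of weight $v$ in a two-point mixture. We prove that the weights generated for a long-tailed mixture are
$$
\hat\gamma_i\approx A(v_i)\prod_{j<i}\bigl(1-A(v_j)\bigr).
$$
The sampler meets the modes in order of decreasing weight. When it meets mode $i$, the rarer modes are still blurred together and act as a single majority. That majority is amplified at every encounter, so mass moves down the tail.

Our contributions are the following.

- For two Gaussian modes, we prove strict amplification of the majority for every schedule, dimension and separation (Theorem 3.1).
- For long-tailed mixtures, we prove the formula above, uniformly over the number and placement of the steps (Theorem 4.2).
- We deduce the reversal, characterize all attainable distortions, and show that few-step samplers collapse onto the tail (Corollary 4.3).

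## 2 Preliminaries: score-based diffusion samplers

**Noising process.** Let $X\sim p$ on $\mathbb R^d$ and $Z\sim\mathcal N(0,I)$. The variance-preserving process has marginals $\sqrt{\alpha_t}X+\sqrt{1-\alpha_t}Z$. We divide by the noise scale and work with $x=sX+Z$, where $s=\sqrt{\alpha_t/(1-\alpha_t)}$ is the signal level. If $p_s$ is the law of $x$, the exact denoiser is
$$
D(s,x)=\mathbb E[X\mid sX+Z=x]=\bigl(x+\nabla\log p_s(x)\bigr)/s,\qquad D(0,x)=\mathbb EX .
$$

**Denoising process.** A schedule is a sequence $0=s_0<\dots<s_N$. Put $\delta_k=s_{k+1}-s_k$ and $h_k=s_{k+1}^2-s_k^2$. Starting from $x_0\sim\mathcal N(0,I)$, with independent standard Gaussians $Z_k$, the two samplers are
$$
\begin{aligned}
\text{DDIM [6]:}&\qquad x_{k+1}=x_k+\delta_kD(s_k,x_k),\\
\text{DDPM [7]:}&\qquad s_{k+1}x_{k+1}=s_kx_k+h_kD(s_k,x_k)+\sqrt{h_k}\,Z_k .
\end{aligned}
$$
The first is the Euler scheme for the probability flow $dx/ds=D(s,x)$. The second is ancestral sampling with the posterior variance. Both the scores and the initialization are exact, so discretization is the only source of error.

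**Generated weights.** We assign $x_N$ to the component of largest posterior probability at level $s_N$. The generated weight $\hat\gamma_i$ is the probability that it is assigned to component $i$.

## 3 Mode amplification in bimodal Gaussian mixtures

**Theorem 3.1.** *Let $p=\gamma\,\mathcal N(\mu_1,\Sigma)+(1-\gamma)\,\mathcal N(\mu_0,\Sigma)$ with $\tfrac12<\gamma<1$, $\mu_1\neq\mu_0$ and $\Sigma\succeq0$. For DDIM, assume that $\Sigma=\sigma^2I$ with $\sigma\ge0$. Let $\gamma^\circ$ be the probability that an exact draw from $p_{s_N}$ is assigned to the majority component. Then, for every schedule, the generated majority weight satisfies*
$$
\hat\gamma>\gamma^\circ>\gamma .
$$

The first inequality shows that the excess is not an artifact of the classifier.

*Proof sketch.* Under DDPM the posterior log-odds form a Markov chain. The probability of ending in the majority is a concave function of positive log-odds, so replacing the true step by its mean helps the current leader. By reflection, this helps the majority overall. Under DDIM the exact trajectory separating the two outcomes is strictly concave, so each Euler step misses it on the majority side. See Appendix A. ∎

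**Definition 3.2 (Response function).** For a given sampler and schedule, $A(v)$ is the generated weight of the point $1$ when the target on $\mathbb R$ has mass $v$ at $1$ and mass $1-v$ at $0$.

By Theorem 3.1,
$$
A(v)<v\qquad\text{for }0<v<\tfrac12. \tag{1}
$$

## 4 Mixture weights of long-tailed mixtures

Now let $p$ have masses $\gamma_1\ge\dots\ge\gamma_K>0$ at unit vectors $\mu_1,\dots,\mu_K$. The law to be generated is the Gaussian mixture $p_{s_N}=\sum_i\gamma_i\,\mathcal N(s_N\mu_i,I)$. Define
$$
\Theta=\sqrt{2\log K},\qquad \theta_i=\sqrt{2\log(1/\gamma_i)} .
$$
We call $\theta_i$ the critical level of mode $i$.

**Assumption 4.1.** For a constant $C_0\ge2$:

1. The centres are nearly orthogonal: $|\langle\mu_i,\mu_j\rangle|\le(\log K)^{-6}$ for $i\ne j$.
2. The weights are long-tailed: $\sum_{i:\,t\le\theta_i\le t+1}\gamma_i\le C_0/\Theta$ for every $t$.
3. The final level resolves the modes: $2\Theta\le s_N\le C_0\Theta$.

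Condition 1 covers one-hot categorical data. With high probability it also covers random centres in dimension $d\ge C(\log K)^{13}$. Condition 2 holds for Zipf's law $\gamma_i\propto1/i$. Nothing is assumed about $N$ or about $s_1,\dots,s_{N-1}$.

**Theorem 4.2.** *Fix $\epsilon>0$. Under Assumption 4.1, for either sampler,*
$$
\sum_{i:\,S_{i+1}\ge\epsilon}\Bigl|\hat\gamma_i-A(v_i)\prod_{j<i}\bigl(1-A(v_j)\bigr)\Bigr|\longrightarrow0\qquad\text{as }K\to\infty .
$$
*The convergence is uniform over the dimension, the centres, the weights and the schedule.*

*Proof sketch.* We couple the sampler to a family of two-point samplers, in which mode $i$ competes with a mass $S_{i+1}$ at the origin. Only a few modes ever gain an appreciable posterior probability. Each does so near its own critical level, and these levels are far apart. At that moment the unresolved modes have total weight $S_{i+1}+o(1)$, and the modes already passed have almost none. A monotone comparison then shows that the output is the first mode to win its two-point contest. The contests are asymptotically independent. See Appendix B. ∎

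### 4.1 Effect of the noise schedule

For $t\in(0,1]$, let $\Psi_K(t)=\sum_{i:\,S_i\le t}\hat\gamma_i$. This is the generated mass of a tail whose true mass is $t-o(1)$. An unbiased sampler has $\Psi_K(t)\to t$.

**Corollary 4.3.** *Consider any sequence of mixtures and schedules satisfying Assumption 4.1, and either sampler.*

*(a) Reversal. Uniformly in $n$, $\ \sum_{i\le n}\hat\gamma_i\le\sum_{i\le n}\gamma_i+o(1)$.*

*(b) Attainable distortions. A function $\Psi$ on $(0,1]$ is the pointwise limit of $\Psi_K$ for some choice of schedules if and only if $\Psi(1)=1$, $\Psi$ is nondecreasing, and $\Psi(t)/t$ is nonincreasing.*

*(c) Collapse onto the tail. Suppose that $N=o(\sqrt{\log K}/\log\log K)$ for DDIM, or $N=o(\log K/(\log\log K)^6)$ for DDPM. Then $\Psi_K(t)\to1$ for every $t>0$.*

The proof is in Appendix C. The DDPM threshold in (c) is sharp up to the iterated logarithms. Indeed, with equal steps $h=s_N^2/N$, the standard Girsanov bound telescopes to a KL error of at most $h/2$, so $N\gg\log K$ steps suffice.

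**Remark 1 (Skipping a band).** Consider the extreme form of the schedules in [1], which is fine everywhere except for one skipped band. Suppose the band consists of the critical levels of the modes with $t_1\le S_i\le t_2$. Theorem 4.2 and Lemma C.1 show that, asymptotically, those modes disappear. More frequent modes keep their weights, and rarer modes are multiplied by $t_2/t_1$.

**Remark 2 (Five modes).** A reversal can already occur for small $K$. Take orthonormal centres and one DDPM step of size $h$, followed by the exact reverse SDE up to $s=\infty$. Then $\hat\gamma=\mathbb E\,\mathrm{softmax}(\log\gamma+h\gamma+\sqrt hZ)$, whereas replacing $h\gamma$ by $hX$ would give $\gamma$. Taylor expansion yields
$$
\frac{\hat\gamma_i}{\gamma_i}-\frac{\hat\gamma_j}{\gamma_j}=-\frac{h^2}{2}(\gamma_i-\gamma_j)\bigl(1+2\|\gamma\|_2^2-3\gamma_i-3\gamma_j\bigr)+o(h^2).
$$
At uniform weights the last factor is $1-4/K$. So this step amplifies small imbalances for $K\le3$ and flattens them for $K\ge5$.

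### 4.2 Related work

**Mode weights.** Sampler-dependent imbalance is documented in [1, 2, 3, 8]. Aranguri et al. [9] show, in a high-dimensional two-mode model, that the schedule must resolve a particular time scale to capture the mode weight. Giapitzakis et al. [10] study how score error, as opposed to discretization, affects individual statistics. We know of no earlier result giving the sign of the bias for all schedules, or the generated weights of a long-tailed mixture.

**Discretization error.** Benton et al. [4] bound the KL error for general targets, and Li, Cai and Wei [5] give dimension-free bounds for Gaussian mixtures. Hurault, Moreau and Peyré [11] derive first-order error expansions. These results concern small errors. Theorem 4.2 remains exact when the total variation error is of order one.

**Critical windows.** That modes are selected at particular noise levels is known from [12, 13]. Xun and Price [14] use the dependence of this level on the size of a random codebook to prove query lower bounds. We borrow this picture, and Lemma B.2 consists of standard estimates for Derrida's random energy model [15]. Our contribution is to solve the discretized dynamics across these windows.

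## 5 Conclusion

Discretization favours whichever alternative currently holds most of the posterior. With two modes this amplifies the majority. With a long tail it amplifies the rare modes, because they compete as a group. In both settings the schedule changes the size of the bias but cannot reverse it.

**Limitations.** Theorem 4.2 is asymptotic in $\log K$, so its error may be substantial at practical values of $K$. It assumes nearly orthogonal centres of equal norm. Some upper bound on $s_N$ is necessary, since a single enormous step returns the mode nearest the mean. We do not treat learned scores or higher-order solvers.

## References

[1] A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.

[2] N. Roos, E. Iakovleva, A. Gjergji, V. P. Pastore, E. Tartaglione. How I met your bias: investigating bias amplification in diffusion models. WACV, 2026.

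[3] Y. Zhang, Z. Liao, J. Wu, D. Zou. On the collapse errors induced by the deterministic sampler for diffusion models. arXiv:2508.16154.

[4] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[5] G. Li, C. Cai, Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. Preprint, 2025.

[6] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[7] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[8] S. C. Khilar. When does a diffusion model decide what to draw? arXiv:2610.05645.

[9] S. Aranguri, G. Biroli, M. Mézard, E. Vanden-Eijnden. Optimizing noise schedules of generative models in high dimensions. Preprint, 2025.

[10] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.

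[11] S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392.

[12] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications 15, 2024.

[13] M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.

[14] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[15] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Physical Review B 24, 1981.

## Appendix A. Proof of Theorem 3.1

Both samplers commute with translations, so take the means to be $\pm a$. Let $L$ be half the posterior log-odds of the majority. Its initial value is $b=\frac12\log\frac\gamma{1-\gamma}>0$.

Under $p_s$ with $s>0$, the density of $L$ is proportional to $\cosh(L)\,e^{-(L-b)^2/2w}$ for some $w>0$. This is larger at $L>0$ than at $-L$. Hence, under $p_s$ for every $s\ge0$,
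$$
\mathbb Ef(L)>0\quad\text{for bounded odd $f$ that are positive on }(0,\infty). \tag{2}
$$
Taking $f=\operatorname{sign}-\tanh$ and using $\mathbb E\tanh L=2\gamma-1$ gives $\gamma^\circ>\gamma$.

**DDPM.** At step $k$ the posterior of $X$ is a mixture of $\mathcal N(\bar m\pm a_k,\Sigma_k)$, where $a_k\ne0$ and $\Sigma_k$ are deterministic. By Bayes' rule, an increment $\Delta$ of $sx$ changes $L$ by $a_k^\top(I+h_k\Sigma_k)^{-1}(\Delta-h_k\bar m)$. The exact increment is $h_kX+\sqrt{h_k}Z$. So the exact and sampled transitions are, respectively,
$$
L\mapsto L+\beta\xi+\sqrt\beta\,Z,\qquad L\mapsto L+\beta\tanh L+\tau Z .
$$
Here $\xi=\pm1$ has mean $\tanh L$, and
$$
\beta=h_ka_k^\top(I+h_k\Sigma_k)^{-1}a_k\ \ge\ \tau^2=h_ka_k^\top(I+h_k\Sigma_k)^{-2}a_k>0.
$$
Call the transition operators $P_k$ and $\hat P_k$. Both preserve odd functions.

Let $\mathcal C$ be the class of bounded, nonzero, odd, nondecreasing functions that are concave on $(0,\infty)$. It contains $\operatorname{sign}$ and $\tanh$. For $g\in\mathcal C$ put $g_t=g*\mathcal N(0,t)$. The measure $g'$ is a mixture of uniform measures on symmetric, possibly degenerate, intervals. So $g_t'$ is strictly decreasing on $(0,\infty)$. Thus $g_t\in\mathcal C$, and by the heat equation $g_t$ decreases in $t$ on $(0,\infty)$. It follows that $\hat P_kg(L)=g_{\tau^2}(L+\beta\tanh L)$ belongs to $\mathcal C$.

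We claim that
$$
\hat P_kg>P_kg\quad\text{on }(0,\infty). \tag{3}
$$
With $G=g_\beta$ and $m=\tanh L$, it suffices to show that
$$
G(L+\beta m)>\tfrac{1+m}2G(L+\beta)+\tfrac{1-m}2G(L-\beta).
$$
For $L\ge\beta$ this is Jensen's inequality. For $0<L<\beta$, put $\lambda=G(L+\beta)/(L+\beta)$. Strict concavity gives $G(y)>\lambda y$ on $(0,L+\beta)$, so $G(L-\beta)<\lambda(L-\beta)$ by oddness. The right side is therefore below $\lambda(L+\beta m)$, and the left side is above it.

Now let $g^{(k)}=\hat P_k\cdots\hat P_{N-1}\operatorname{sign}$, with $g^{(N)}=\operatorname{sign}$. Telescoping gives
$$
2(\hat\gamma-\gamma^\circ)=\sum_{k<N}\mathbb E_{p_{s_k}}\bigl[(\hat P_k-P_k)g^{(k+1)}(L)\bigr].
$$
Every term is positive by (2) and (3).

**DDIM.** The coordinate along $a$ evolves autonomously. After rescaling we may take $d=1$ and $a=1$. Put $q=1+s^2\sigma^2$, $r=s/\sqrt q$ and $y=x/\sqrt q$. Then
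$$
L=b+ry,\qquad D=r\sigma^2y+(1-r^2\sigma^2)\tanh L.
$$
Along the exact flow, with dots denoting $d/dr$,
$$
\dot y=\tanh L,\qquad \dot L=y+r\tanh L,\qquad \ddot L=2\tanh L+r\dot L\operatorname{sech}^2L .
$$

Consider the trajectory $x^*(s)$ with $L=0$ at $s_N$. At any zero of $L$ we have $\dot L=-b/r<0$. So this zero is unique, and $L>0$ before it. Wherever $L>0$ and $\dot L\ge0$, we have $\ddot L>0$. Since $\dot L<0$ at the end, it follows that $\dot L<0$ throughout, and hence $y<0$. Therefore
$$
\dot D=\sigma^2(y-r\tanh L)+q^{-1}\dot L\operatorname{sech}^2L<0,
$$
and $x^*$ is strictly concave in $s$.

An Euler step from $x^*(s_k)$ thus lands strictly above $x^*(s_{k+1})$. The Euler maps are continuous and increasing. So DDIM assigns to the majority a neighbourhood of $[x^*(0),\infty)$, and this half-line has Gaussian measure $\gamma^\circ$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Notation

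Assume $\epsilon<\frac12$. Constants $C$ depend only on $C_0$ and $\epsilon$. Terms $o(\cdot)$ may also depend on parameters declared fixed, and are otherwise uniform. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Put
$$
\omega=\log\Theta,\quad \zeta=1/\omega,\quad \ell=\Theta^{1/10},\quad I_i=[\theta_i-\ell,\theta_i+\ell],\quad F(t)=\sum_{\theta_j>t}\gamma_j .
$$
Note that $F(\Theta+1)\le e^{-\Theta}$. Let $\nu=(\log K)^{-6}=O(\Theta^{-12})$.

The noise path of mode $i$ is $Y_i(s)=s\langle\mu_i,x_0\rangle$ for DDIM. For DDPM it is $Y_i(s)=\langle\mu_i,B(s^2)\rangle$, where the Brownian motion $B$ supplies the noise. The *free weight* of the mode is
$$
V_i(s)=\gamma_ie^{Y_i(s)-s^2/2},\qquad 0\le s\le s_N.
$$

Along the sampler the posterior is $m_i(k)=W_i(k)/\sum_jW_j(k)$, where $W_i(k)=\gamma_i\exp(s_k\langle\mu_i,x_k\rangle-s_k^2/2)$. Unrolling the recursion gives
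$$
W_i(k)=V_i(s_k)\exp\Bigl(\sum_{l<k}w_{kl}\,m_i(l)+O(\Theta^{-10})\Bigr). \tag{4}
$$
Here $w_{kl}=s_k\delta_l$ for DDIM and $w_{kl}=h_l$ for DDPM. In both cases $\sum_{l<k}w_{kl}=s_k^2\le C\Theta^2$. We call the sum in (4) the *drift*.

The *duel* of mode $i$ against a mass $c>0$ is the recursion
$$
W_i^c(k)=V_i(s_k)\exp\Bigl(\sum_{l<k}w_{kl}\,m_i^c(l)\Bigr),\qquad m_i^c=\frac{W_i^c}{W_i^c+c}.
$$
This is exactly the two-point sampler of Definition 3.2. The mode *wins* if $W_i^c(N)>c$, which has probability $A(\gamma_i/(\gamma_i+c))$. By induction, $W_i^c/c$ is a nondecreasing function of the path $V_i/c$, and $W^c_i$ is nonincreasing in $c$.

A mode is *loud* if $W_i^\zeta(k)>\zeta/7$ for some $k$, and *quiet* otherwise. It is *dormant* as long as $V_i(s_l)\le\Theta^{-3}$ at all grid points so far. If the posterior denominators are at least $\zeta$, induction bounds the posterior of a dormant mode by $2\omega\Theta^{-3}$. Hence **dormant steps contribute $o(1)$ to the drift**, in the sampler and in duels.

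### B.2 Free weights

**Lemma B.1.**

*(a) For any set $J$ of modes and any interval $I$, and for arbitrary unit centres,*
$$
\mathbb P\Bigl(\sup_{s\in I}\sum_{j\in J}V_j(s)\ge y\Bigr)\le\frac{1+|I|}{y}\sum_{j\in J}\gamma_j .
$$

*(b) If $\theta_j\ge2\omega$, then with probability $1-o(\gamma_j)$ we have $V_j(s)<\Theta^{-3}$ whenever $|s-\theta_j|\ge\omega$.*

*(c) Fix $r$. Outside an event of probability $e^{-\Theta^4/C}$, replacing any $\mu_j$ by its normalized projection orthogonal to at most $r$ other centres changes $Y_j$ by $o(1)$, uniformly.*

*Proof.* (a) For DDPM the sum is a nonnegative martingale. For DDIM,
$$
\mathbb E\sup_{s\in I}e^{sZ-s^2/2}=\int\sup_{s\in I}\varphi(z-s)\,dz=1+|I|/\sqrt{2\pi}.
$$

(b) For DDIM, $\log V_j(s)=s(z-\theta_j)-(s-\theta_j)^2/2$ with $z$ standard normal, and $\mathbb P(z>\theta_j)\le\gamma_j/\theta_j$.

For both samplers and $p=t/s$, direct calculation gives
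$$
\mathbb EV_j(s)^p=\gamma_j\exp\bigl(-p(s-t)^2/2+(1-p)(\theta_j^2-t^2)/2\bigr). \tag{5}
$$
For DDPM take $t=\theta_j$ and $s=\theta_j\mp\omega$. Then $V_j^p$ is a submartingale in the first case and a supermartingale in the second. The maximal inequalities bound the failure probability on each side by $\gamma_je^{-p(\omega^2/2-3\omega)}$, with $p\ge2/3$.

(c) With the stated probability, $|Y_j(s)|\le\Theta^3$ for all $j$ and $s$. The replacement changes $\mu_j$ by a combination of $r+1$ centres with coefficients $O_r(\nu)$. ∎

**Lemma B.2.** *With probability $1-o(1)$, the following hold for all integers $0\le t\le s_N$ and all $s\in[0,s_N]$.*

*(a) If $s\le t-\ell$, then $\sum_{\theta_j>t}V_j(s)=F(t)+o(1)$.*

*(b) If $\Theta^{0.98}\le t\le s$, then $\sum_{\theta_j\le t}V_j(s)\le e^{\ell-(s-t)^2/2}$.*

*(c) If $t\ge\Theta^{0.98}$ and $F(t)-F(t+1)\ge\Theta^{-2}$, then $\max_{\theta_j>t}V_j(s)\ge e^{-(s-t)^2/2-C\Theta}$.*

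*Proof.* By a union bound, with probability $1-o(1)$ every $\log V_j$ varies by at most $1/\Theta$ on every cell of a mesh of width $\Theta^{-6}$. It therefore suffices to treat $O(\Theta^8)$ pairs $(t,s)$, each with failure probability $O(\Theta^{-9})$. The case $s=0$ is immediate. For $s>0$ put $G_j=Y_j(s)/s$, a standard normal variable.

(a) Let $f_j(G_j)=\min(V_j(s),\Theta^{-10})$. By Gaussian tilting,
$$
\mathbb E[V_j-f_j]\le\gamma_j\,\mathbb P\bigl(sZ>(\theta_j^2-s^2)/2-10\omega\bigr)\le\gamma_j\bar\Phi(\ell).
$$
We have $\operatorname{Var}f_j\le\Theta^{-10}\gamma_j$. Since $0\le f_j'\le sV_j$, Gaussian interpolation bounds the covariance of $f_i$ and $f_j$, for $i\ne j$, by $\nu s^2e^{\nu s^2}\gamma_i\gamma_j$. The variance of $\sum f_j$ is thus $O(\Theta^{-10})$. Apply the Markov and Chebyshev inequalities with deviation $\Theta^{-1/2}$.

(b) With $p=t/s\le1$, subadditivity and (5) give $\mathbb E(\sum_{\theta_j\le t} V_j)^p\le e^{-p(s-t)^2/2}$. So the sum exceeds $e^{\ell/2-(s-t)^2/2}$ with probability at most $e^{-p\ell/2}$, where $p\ell\ge\Theta^{0.08}/C$.

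(c) At least $e^{t^2/2}/\Theta^2$ modes have $\theta_j\in(t,t+1]$. The maximum of this many independent standard normals exceeds $t-\frac12$, except with probability $\exp(-e^{t/2}/C\Theta^3)$. By Slepian's comparison with normals of common correlation $\nu$, one of these modes has $G_j\ge t-1$, except with superpolynomially small probability. For that mode, $\log V_j\ge-(s-t)^2/2-s-t-\frac12$. ∎

### B.3 Duels

We drop the mode index in this subsection.

**Lemma B.3.** *(a) For all $c>0$, $\ \mathbb P(\max_kW^c(k)>c)\le2\gamma/c$. In particular, $\mathbb P(\text{loud})\le14\omega\gamma$.*

*In (b) and (c), suppose that $\Theta^{0.99}\le\theta\le\Theta+1$ and that all competing masses lie in $[\epsilon/2,2]$.*

*(b) For fixed $\eta\in(0,1]$, the probabilities of winning against $c$ and against $ce^{-\eta}$ differ by at most $(C\eta+o(1))\gamma$.*

*(c) Call a duel decided if either $W^c(k)\ge e^\ell$ for all $s_k>\theta+\ell$, or $W^c(k)\le e^{-\ell}$ for all such $k$. Then $\mathbb P(\text{loud and undecided})=o(\gamma)$.*

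*Proof.* For DDIM write $z=Y(s)/s$, $b=\log(c/\gamma)$ and
$$
R_k=\log(W^c(k)/c)=s_kx_k-s_k^2/2-b,\qquad x_0=z,\quad x_{k+1}=x_k+\delta_km^c(k).
$$
While $R>0$, the quantity $x_k-s_k/2$ is nondecreasing. So for $b>0$,
$$
R_l>0\ \Longrightarrow\ R_k+b\ge(s_k/s_l)(R_l+b)\quad\text{for all }k\ge l. \tag{6}
$$

**(a)** We may assume $\gamma<c$. For DDIM, (6) shows that the event in question is a win, so (1) applies. For DDPM, apply (3) to $g=\tanh$, which $P_k$ preserves. It shows that $m^c$ is a supermartingale until it exceeds $\frac12$, and optional stopping gives the bound. The last claim follows from $W^\zeta\le W^{\zeta/7}$.

**(b)** The Mills ratio bounds imply that
$$
\bar\Phi(z_0)\le C\gamma\ \Longrightarrow\ \varphi\le C'\theta\gamma\ \text{ on }[z_0-C/\theta,\infty). \tag{7}
$$
Add to $Y(s)$ the function $4\eta s/\theta$ for DDIM, or $2\eta\min(1,4s^2/\theta^2)$ for DDPM. This shift has Cameron–Martin norm $4\eta/\theta$, and it is at least $2\eta$ for $s\ge\theta/2$.

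Except with probability $o(\gamma)$, the unshifted mode is dormant before $\theta/2$. By induction, from level $\theta/2$ onward, the shifted duel against $c$ then has larger odds than the unshifted duel against $ce^{-\eta}$. By (1), the probability of winning against $c$ is $\bar\Phi(z_0)\le C\gamma$ for some $z_0$. By the Neyman–Pearson lemma, the shift raises it to at most $\bar\Phi(z_0-4\eta/\theta)$. Now use (7).

**(c)** Let $k$ be the first index with $s_k>\theta+\ell$.

*DDIM.* If $R_k>2\ell$, then $R$ stays above $2\ell$ by (6). If $R_j<-2\ell$ and $j\ge k$, then $x_j-s_j<b/s_j-s_j/2\le-\ell/3$. Consequently
$$
R_{j+1}-R_j\le\delta_j\bigl(x_j-s_j+s_Nm^c(j)\bigr)\le0 .
$$
Since $\mathbb P(z>\theta)=o(\gamma)$, it remains to bound the measure of the interval $\mathcal U=\{z\le\theta:|R_k|\le2\ell\}$.

For $z\in\mathcal U$, let $j$ be the smaller of $k$ and the first index with $R_j>0$. Then $s_j\ge\theta+\ell/2$, since otherwise (6) would give $R_k>2\ell$. Hence the drift at $j$ satisfies
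$$
s_j(x_j-z)\ge-2\ell+\log c+(s_j-\theta)^2/2\ge\ell^2/9 .
$$
Steps starting before $\theta/2$ are dormant and contribute $o(1)$ to this. Using $m^c(l)\le\frac12$ for $l<j$, we obtain
$$
\partial_zR_k=s_k\prod_{l<k}\bigl(1+\delta_ls_lm^c(l)(1-m^c(l))\bigr)\ge\frac{s_j}2\sum_{l<j}\delta_ls_lm^c(l)\ge\frac{\theta\ell^2}{40}.
$$
So $\mathcal U$ has length at most $160/(\theta\ell)$. Either its right endpoint is $\theta$, or every larger $z$ wins. In both cases (7) applies and gives $\mathbb P(z\in\mathcal U)\le C\gamma/\ell$.

*DDPM.* Use the time $u=s^2$. Interpolate each duel by $d\log W^c=(m^c(l)-\frac12)\,du+dB$ on step $l$. Let $T$ be the first time at which $V=\Theta^{-3}$, so that $\mathbb P(T<\infty)\le\gamma\Theta^3$. Let $\tau$ be the first index with $m^\zeta>\frac18$. The mode is loud exactly when $\tau<\infty$, and in that case $T<u_\tau$ by dormancy.

On $[T,u_\tau]$ the process $(W^\zeta)^{1/2}e^{(u-T)/16}$ is a supermartingale, and it starts below $(\zeta/7)^{1/2}$. Therefore
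$$
\mathbb P(\text{loud},\ u_\tau>T+\omega^2)\le\gamma\Theta^3e^{-\omega^2/16}=o(\gamma). \tag{8}
$$
By (8) and Lemma B.1(b), we may assume that $s_\tau\le\theta+2\omega$. Then $u_k-u_\tau\ge\theta\ell$.

Condition on the past at $u_\tau$ and on the Brownian bridge over $[u_\tau,u_k]$. By monotonicity, $\log W^c(k)$ is an increasing function of $B(u_k)-B(u_\tau)$ with slope at least one. So it lies in $[-2\ell,2\ell]$ with conditional probability $O(\sqrt{\ell/\theta})$.

Outside $[-\ell,\ell]$, the process $\log W^c$ moves outward with mean velocity at least $\frac14$. From outside $[-2\ell,2\ell]$, it therefore returns to $[-\ell,\ell]$ with probability at most $e^{-\ell/2}$. Multiplying both bounds by $\mathbb P(\text{loud})\le14\omega\gamma$ gives $o(\gamma)$. ∎

### B.4 The output is the first winner

Let $n$ be the largest index with $S_{n+1}\ge\epsilon$. Then $\Theta/C\le\theta_n\le\Theta+1$. Fix $\eta\in(0,\frac14]$ and put $c_i^\pm=e^{\pm2\eta}S_{i+1}$.

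Call a mode $i\le n$ *regular* if $\theta_i\ge\Theta^{0.99}$ and no step with $\delta_l>\Theta^{1/2}$ starts in $I_i$. There are $O(\Theta^{1/2})$ such long steps, so the irregular modes have total mass $O(\Theta^{-0.01})$.

**A good event.** With probability at least $1-C\eta-o(1)$, all of the following hold.

1. The conclusions of Lemma B.2 hold, and the conclusion of Lemma B.1(b) holds for every mode to which it applies.
2. $\sup_s\sum_jV_j(s)\le\Theta^2$, and at most $\Theta^5$ modes have $\sup_sV_j(s)\ge\Theta^{-3}$.
3. Every loud $i\le n$ is regular.
4. For every loud $i\le n$, the set $J_i=\{j\ne i:|\theta_j-\theta_i|\le3\ell\}$ contains no loud mode, and $\sum_{j\in J_i}V_j\le\Theta^{-1/2}$ on $I_i$.
5. For every loud $i\le n$, the duels against $c_i^-$ and $c_i^+$ are decided and have the same outcome.

Item 2 follows from Lemma B.1(a), and items 3 and 5 follow from Lemma B.3. For item 4, project the other centres orthogonally to $\mu_i$. This makes their paths independent of $Y_i$. By Lemma B.1(c), it changes their free weights by a factor of at most two. As $J_i$ has mass $O(\ell/\Theta)$, Lemmas B.1(a) and B.3(a) bound the total failure probability by
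$$
14\omega\cdot C\bigl(\omega\ell/\Theta+\ell^2\Theta^{-1/2}\bigr)+o(1)=o(1).
$$

Let $i^*$ be the first $i\le n$ that wins against $S_{i+1}$, with $i^*=\infty$ if there is none. Every winner is loud. We show that, on the good event, the sampler outputs $i^*$ if $i^*$ is finite, and a mode beyond $n$ otherwise.

Put $a=\epsilon/(8C_0)$ and $t_0=\lceil\theta_n\rceil$. Then $F(\lceil t_0+2a\Theta\rceil)\ge3\epsilon/4-o(1)$. By pigeonholing, there is an integer $t_1\ge t_0+2a\Theta$ with
$$
F(t_1)\ge\epsilon/2,\qquad F(t_1)-F(t_1+1)\ge\Theta^{-2}.
$$
Set $t^\dagger=\theta_{i^*}+\ell$ if $i^*$ is finite, and $t^\dagger=t_0+a\Theta$ otherwise. For $s_k\le t^\dagger$, (4) and Lemma B.2(a) give $\sum_jW_j(k)\ge\epsilon/3$.

Define $\overline W_j(k)$ by (4), keeping only the drift terms with $s_l\le t^\dagger$. It equals $W_j(k)$ when $s_k\le t^\dagger$.

**Step 1: quiet modes.** Let $j$ be quiet and put $\kappa=7\zeta/\epsilon$. By induction over the steps with $s_l\le t^\dagger$, we have $W_j\le2W_j^\zeta$ and $m_j\le\kappa m_j^\zeta$. The drift in $\overline W_j$ is therefore at most
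$$
\kappa\log(W_j^\zeta/V_j)\le\kappa\min\{C\Theta^2,\log(1/V_j)\}. \tag{9}
$$
Since $\Theta^\kappa\le C$, this gives $\overline W_j\le2V_j^{1-\kappa}\le C(V_j+\Theta^{-6})$. All but $\Theta^5$ modes are always dormant, and those satisfy $\overline W_j\le2V_j$. So for any set $J$ of quiet modes and any $k$,
$$
\sum_{j\in J}\overline W_j(k)\le C\sum_{j\in J}V_j(s_k)+C/\Theta . \tag{10}
$$

**Step 2: levels up to $t^\dagger$.** We prove by induction that
$$
\begin{aligned}
m_i(k)&\le m_i^{c_i^-}(k)+C\Theta^{-3}&&\text{for loud }i\le n\text{ with }i<i^*,\\
m_i(k)&\ge m_i^{c_i^+}(k)-C\Theta^{-3}&&\text{for }i=i^*.
\end{aligned} \tag{11}
$$
If these hold before step $k$, then (4) gives, respectively,
$$
W_i(k)\le e^\eta W_i^{c_i^-}(k),\qquad W_{i^*}(k)\ge e^{-\eta}W_{i^*}^{c_{i^*}^+}(k). \tag{12}
$$
Before $I_i$, (11) follows from dormancy. After $I_i$, a loser has $W_i\le e^{\eta-\ell}$ by item 5, so (11) holds again.

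For $s_k\in I_i$, split the other modes into three groups.

- Modes with $\theta_j>\lceil\theta_i+2\ell\rceil$ are still dormant. By Lemma B.2(a), their total weight is $S_{i+1}+o(1)$.
- The remaining quiet modes lie in $J_i$ or have $\theta_j\le\lfloor\theta_i-2\ell\rfloor$. Their total weight is $o(1)$ by (10), item 4 and Lemma B.2(b).
- The remaining loud modes are losers whose windows have passed. By item 4 there are at most $\Theta$ of them, each of weight at most $e^{\eta-\ell}$.

Thus $\sum_{j\ne i}W_j(k)$ lies between $e^{-\eta}S_{i+1}$ and $e^\eta S_{i+1}$. Together with (12), this proves (11). It also follows that $\overline W_i\le e^\eta W_i^{c_i^-}$ at every step, for each of these losers.

**Step 3: later levels, if $i^*$ is finite.** For $s_k>t^\dagger$ we have $\sum_{j\ne i^*}\overline W_j(k)\le C\Theta^2$. Indeed, quiet modes obey (10), earlier loud modes have lost, and later loud modes were dormant up to $t^\dagger$.

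Suppose that $1-m_{i^*}\le\Theta^{-3}$ at all earlier steps beyond $t^\dagger$. Then $W_j(k)\le2\overline W_j(k)$ for $j\ne i^*$. The second line of (11) also persists, so $W_{i^*}(k)\ge e^{\ell-\eta}$. Hence $1-m_{i^*}(k)\le\Theta^{-3}$. By induction, the output is $i^*$.

**Step 4: later levels, if $i^*=\infty$.** Every $i\le n$ satisfies $\overline W_i\le V_ie^{o(\Theta^2)}$. For quiet modes this is (9). For a loud loser, the duel acquires drift $o(1)$ from steps starting outside $I_i$. By regularity, it acquires at most $2s_N(2\ell+\Theta^{1/2})$ from steps starting inside $I_i$.

So for $s_k>t^\dagger$, Lemma B.2 gives
$$
\sum_{i\le n}\overline W_i(k)\le e^{-(s_k-t_0)^2/2+o(\Theta^2)},\qquad \sum_jW_j(k)\ge e^{-(s_k-t_1)_+^2/2-o(\Theta^2)} .
$$
The ratio of these bounds is at most $e^{-a^2\Theta^2/3}$. By induction the later drift is negligible, so $W_i\le2\overline W_i$ for all $i\le n$. At $k=N$, Lemma B.2(c) with $t=t_1$ supplies a single mode beyond $n$ that outweighs all of them.

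### B.5 Asymptotic independence

Let $E_i$ be the event that mode $i\le n$ wins against $S_{i+1}$, so that $\mathbb P(E_i)=A(v_i)\le\gamma_i/\epsilon$. Letting $\eta\to0$ in Section B.4 gives
$$
\sum_{i\le n}\Bigl|\hat\gamma_i-\mathbb P\Bigl(E_i\setminus\bigcup_{j<i}E_j\Bigr)\Bigr|=o(1).
$$
For orthonormal centres the $E_i$ are independent, and the proof is complete.

In general, fix $r$ and a set $J$ of $r$ modes among the first $n$. Gram–Schmidt makes their noise paths independent. By Lemma B.1(c), it changes the paths by $o(1)$, outside an event of probability $o(\prod_{j\in J}\gamma_j)$. So $\bigcap_{j\in J}E_j$ is sandwiched, up to that event, between intersections of independent wins against $e^{\pm\eta}S_{j+1}$.

This gives $\mathbb P(\bigcap_{j\in J}E_j)\le C^r\prod_{j\in J}\gamma_j$. If all modes in $J$ are regular, Lemma B.3(b) also gives
$$
\mathbb P\Bigl(\bigcap_{j\in J}E_j\Bigr)=\prod_{j\in J}A(v_j)+o\Bigl(\prod_{j\in J}\gamma_j\Bigr).
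$$
Sets containing an irregular mode contribute $o(1)$ in total.

Now expand each $\mathbb P(E_i\setminus\bigcup_{j<i}E_j)$ by inclusion–exclusion, up to intersections of $r$ events. By the Bonferroni inequalities, the truncation errors sum to at most $C^{r+1}/(r+1)!$. The same bound holds for independent events with probabilities $A(v_i)$. Let $K\to\infty$ and then $r\to\infty$. ∎

## Appendix C. Proof of Corollary 4.3

**Lemma C.1.** *Consider modes with $S_{i+1}\ge\epsilon$ and $\theta_i\ge\Theta^{0.99}$.*

*(a) If no grid point lies within $\omega$ of $\theta_i$, then $A(v_i)=o(v_i)$.*

*(b) There is a uniform grid on $[0,s_N]$ such that $A(v_i)=(1-o(1))v_i$ for every schedule that agrees with it within $2\ell$ of $\theta_i$.*

*Proof.* (a) By Lemma B.1(b), the mode is always dormant, except with probability $o(\gamma_i)$.

(b) Let $v=\gamma_i/(\gamma_i+c)$ with $c\in[\epsilon/2,2]$. Exact sampling assigns the light point probability at least
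$$
v\bigl(1-\bar\Phi(s_N/2-\log(c/\gamma_i)/s_N)\bigr)=(1-o(1))v.
$$
For fixed $K$, both Euler schemes converge as the mesh tends to zero, uniformly over this compact range of $v$. Choose a grid of mesh at most one whose response is at least $(1-o(1))v$.

Run this grid and the given schedule with the same noise, and fix a small $\eta>0$. Except with probability $o(\gamma_i)$, both duels are dormant before $I_i$. By induction through $I_i$ and the first grid point after it, the given schedule against $c$ has larger odds than the fine grid against $ce^\eta$. By Lemma B.3(c), the outcomes are determined at that point, except with probability $o(\gamma_i)$. So $A(v_i)\ge(e^{-\eta}-o(1))v_i$. Let $\eta\to0$ and use (1). ∎

**Part (a).** Fix $\epsilon>0$. If $S_{n+1}\ge\epsilon$, then Theorem 4.2 and (1) give
$$
\sum_{i>n}\hat\gamma_i=\prod_{i\le n}\bigl(1-A(v_i)\bigr)+o(1)\ge\prod_{i\le n}(1-v_i)-o(1)=S_{n+1}-o(1).
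$$
For the other $n$, the claimed inequality holds with error $\epsilon$. Let $\epsilon\to0$.

**Part (b).** For fixed $t>0$, the $v_i$ with $S_i>t$ tend to zero uniformly. Hence
$$
-\log\Psi_K(t)=\sum_{S_i>t}A(v_i)+o(1),\qquad -\log t=\sum_{S_i>t}v_i+o(1). \tag{13}
$$
Since $0\le A(v_i)\le v_i$, any limit $\log\Psi$ is a nondecreasing, 1-Lipschitz function of $\log t$ that vanishes at $t=1$. This is the stated condition.

Conversely, on $[\epsilon,1]$ any such function is a uniform limit of piecewise linear functions of $\log t$ with slopes 0 and 1. Each piece corresponds to a band of critical levels. Use the grid of Lemma C.1(b) on the bands of slope 1, and no other points except $0$ and $s_N$. The modes within $2\ell$ of a band endpoint, or below $\Theta^{0.99}$, have mass $o(1)$. So Lemma C.1 and (13) produce the piecewise linear limit. A diagonal argument finishes the proof.

**Part (c).** By (13), it suffices to show that $\sum_{S_i>t}A(v_i)\to0$. The modes with $\theta_i<\Theta/\omega$ contribute $o(1)$ by (1), and we discard them. Each grid point lies within $\omega$ of the critical levels of modes of total mass $O(\omega/\Theta)$. By Lemma C.1(a), the sum is $O(N\omega/\Theta)+o(1)$. This proves the claim for DDIM.

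For DDPM, take $T$ and $\tau$ as in (8), and suppose that $V_i(s_k)\le\omega^{-4}$ at every grid point. As long as $W_i^\zeta\le2V_i$, we have $m_i^\zeta\le2\omega^{-3}$. The drift acquired by time $T+\omega^2$ is then $o(1)$, so both bounds persist until that time. By (8), the probability that this happens and the mode is loud is $o(\gamma_i)$.

Gaussian tilting gives $\mathbb P(V_i(s)>y)\le\gamma_i/(ys)$. With Lemma B.1(b), we conclude that
$$
A(v_i)\le o(\gamma_i)+\sum_{k:\,|s_k-\theta_i|\le\omega}\frac{\gamma_i\,\omega^4}{s_k}.
$$
Here $s_k\ge\Theta/(2\omega)$. Summing over $i$ gives $O(N\omega^6/\Theta^2)+o(1)$, which tends to zero. ∎
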